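\documentclass{article}
\usepackage{times,fullpage,natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sfmx}{\operatorname{Softmax}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Two-Input Proof of the Low-Rank Bottleneck in Multi-head Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard attention layer with embedding size $d$ and $h$ heads gives each head only $d/h$ dimensions. Bhojanapalli, Yun, Rawat, Reddi and Kumar proved that such layers are strictly less expressive than layers with a larger, fixed head size. Their proof separates three cases and ends with a limiting argument. We prove the same theorem, for every sequence length $n\ge2$, with no cases and no limits. One dimension count gives an output direction that sees only the first head. Another gives a query token for which that head attends uniformly and the larger head does not. Doubling the input then doubles one output coordinate of the standard layer, and fails to double that of the target. The same two inputs give a lower bound on the approximation error that holds uniformly over all weights of the standard layer.
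\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} exchange information between tokens through multi-head self attention. Each head compares the tokens in a projected space, whose dimension is called the \emph{head size}. With embedding size $d$ and $h$ heads, the usual head size is $d/h$. Adding heads therefore lowers the rank of the bilinear form that each head can use.

\citet{bhojanapalli} named this effect the low-rank bottleneck and proved two theorems about it. Their Theorem~1 concerns the attention patterns that one head can produce on one input. Their Theorem~2, the main result, compares whole layers. It shows that the $h$ small heads cannot jointly reproduce a layer of larger head size $d_p$, even when all heads of the latter share one attention pattern.

The original proof of this separation first asks whether the two layers have the same total value matrix. If they do, it asks whether the differences of their query-key matrices are skew-symmetric. Each of the three resulting cases has its own family of inputs. The last case splits again and sends a token to infinity.

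In this paper we replace that analysis by one observation. \emph{A head whose query is zero takes a plain average, and averaging is linear.} So it suffices to isolate one head of the standard layer, give it a zero query, and check that the target is not linear there. Our contributions are as follows.
\begin{itemize}
\item We prove the separation theorem under its original hypotheses by comparing two inputs, $X$ and $2X$ (Theorem~\ref{thm:main}). The proof uses only elementary linear algebra and the monotonicity of $e^s/(e^s+n-1)$.
\item We read off from this proof an explicit error bound, on bounded inputs, that does not depend on the weights of the standard layer (Corollary~\ref{cor:gap}).
\item We give a second short argument, which allows any number of low-rank heads and drops the full rank hypothesis (Theorem~\ref{thm:many}).
\end{itemize}
For completeness we also prove the single-head result (Theorem~\ref{thm:rep}). It is not used in the other proofs.

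\subsection{Related Works}

\citet{bhojanapalli} give the only direct proof of Theorem~\ref{thm:main} that we know. We keep their function $\phi$ and their idea of telling heads apart through the output matrix. They do this by proving that the blocks of that matrix are linearly independent, which requires a case distinction. We need only a vector orthogonal to all blocks but one, and such a vector always exists.

\citet{bhattamishra} learn a single attention head from queries, using inputs made of a token and a perturbed copy of it. \citet{kim} extend these inputs by repeating the unperturbed token. Our input $X$ has this form, and \eqref{eq:probe} below is their repeated-token identity, which we rederive in one sentence. What we add is the choice of the token and of the output direction, together with the doubling test.

\citet{tran} prove that heads with distinct query-key matrices are linearly independent when inputs of all lengths are allowed. \citet{kim} show that length three is enough, by choosing directions that distinguish all the heads and comparing the poles of the resulting functions. These results imply the separation at some length and at $n=3$, respectively. That route passes through a stronger statement than is needed, and the stronger statement is false at $n=2$, where $\sfmx[S]+\sfmx[-S]=2\sfmx[0]$. Our proof uses no independence of heads and treats every $n\ge2$ alike.

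\citet{amsel} use spherical harmonics to show that very many low-rank heads are needed to approximate a nearest neighbor function in mean square. Their bounds are much stronger than ours for the targets they study. Theorem~\ref{thm:main} instead covers every query-key matrix of rank $d_p$, including the case $d_p=d/h+1$.

\citet{diaconis} study sums of ridge functions by differentiating along directions in which the individual terms are constant; see also \citet{pinkus}. Our proof of Theorem~\ref{thm:many} is an application of this classical device.

\section{Attention Layers and Analysis}

An input is a matrix $X\in\R^{d\times n}$ whose columns are the $n$ tokens. The operator $\sfmx$ acts on columns, so that $\sfmx[S]_{jk}=e^{S_{jk}}/\sum_{l}e^{S_{lk}}$. Adding a constant to a column of $S$ does not change the result. A column of $\sfmx[S]$ is uniform exactly when that column of $S$ is constant.

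\subsection{Single-Head Attention}

A single head with key and query matrices $W_k,W_q\in\R^{d\times d}$ has the attention matrix
\begin{equation}\label{eq:single}
\sfmx\big[(W_kX)^T(W_qX)/\sqrt d\,\big].
\end{equation}
Call an $n\times n$ matrix a \emph{context} if its entries are positive and each of its columns sums to one.

\begin{theorem}[{cf.\ \citealp[Theorem~1]{bhojanapalli}}]\label{thm:rep}
If $d\ge n$ and $X$ has rank $n$, then every context has the form \eqref{eq:single} for some $W_k,W_q$. If $d<n$, then for every $X$ some context does not have this form.
\end{theorem}

The construction for the first part is the original one with its free diagonal matrix set to the identity. For the second part, the original proof gives an example with $d=1$ and $n=2$. The argument below covers all $d<n$.

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
\textbf{The case $d\ge n$.} Let $P$ be a context. Choose $X^\dagger\in\R^{n\times d}$ and $J\in\R^{d\times n}$ with $X^\dagger X=J^TJ=I_n$. Put $W_k=JX^\dagger$ and $W_q=\sqrt d\,J(\log P)X^\dagger$, with the logarithm taken entrywise. Then \eqref{eq:single} equals $\sfmx[\log P]=P$.

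\textbf{The case $d<n$.} Some column of $X$, say the $j$th, is a linear combination of the others. The columns of $(W_kX)^TW_qX$ satisfy the same relation. Hence, if all columns of \eqref{eq:single} other than the $j$th are uniform, so is the $j$th. This excludes any context whose only nonuniform column is the $j$th.
\end{proof}

\subsection{Multi-Head Attention}

Let $h$ divide $d$. A standard MultiHead layer has key, query and value matrices $W_k^i,W_q^i,W_v^i\in\R^{(d/h)\times d}$ for $i=1,\dots,h$. It stacks the outputs of the heads and multiplies by $W_o=[W_o^1,\dots,W_o^h]$, where $W_o^i\in\R^{d\times(d/h)}$. It therefore computes
\begin{equation}\label{eq:f}
f(X)=\sum_{i=1}^h M_iX\,\sfmx[X^TA_iX],
\qquad M_i=W_o^iW_v^i,\quad A_i=\frac{(W_k^i)^TW_q^i}{\sqrt{d/h}}.
\end{equation}
Let $\mathcal F$ be the set of these functions. As in the original theorem, layers are compared before the skip connection and normalization.

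\subsection{Low-Rank Bottleneck}

The $d\times d$ matrices in \eqref{eq:f} factor through $\R^{d/h}$, so
\begin{equation}\label{eq:rank}
\rank M_i\le d/h
\qquad\text{and}\qquad
\rank A_i\le d/h .
\end{equation}
By the first bound, any $h-1$ heads miss some output direction. By the second, each head ignores a large subspace of queries. We will use nothing else about the weights.

\section{Fixed Multi-Head Attention}

In the FixedMultiHead layer of \citet{bhojanapalli}, the head size $d_p$ is a free parameter. The weights are $V_k^i,V_q^i,V_v^i\in\R^{d_p\times d}$ and $V_o^i\in\R^{d\times d_p}$, and the layer computes
\[
g(X)=\sum_{i=1}^h V_o^iV_v^iX\,\sfmx\big[(V_k^iX)^T(V_q^iX)/\sqrt{d_p}\,\big].
\]
Let $\mathcal G$ be the set of these functions. If $d_p\ge d/h$, then padding with zeros and rescaling the queries shows that $\mathcal F\subseteq\mathcal G$.

\subsection{MultiHead vs.\ FixedMultiHead Attention}

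\begin{theorem}[{\citealp[Theorem~2]{bhojanapalli}}]\label{thm:main}
Suppose that $n\ge2$ and $d/h<d_p\le d$. Let $g\in\mathcal G$ have weights such that $M=\sum_{i=1}^hV_o^iV_v^i$ is invertible and all the products $(V_k^i)^TV_q^i$ equal one matrix $U$ of rank $d_p$. Then every $f\in\mathcal F$ differs from $g$ at some input in $\R^{d\times n}$.
\end{theorem}

Such weights exist because $d_p\le d<hd_p$, so the inclusion $\mathcal F\subseteq\mathcal G$ is strict. Throughout we write
\[
B=U/\sqrt{d_p},\qquad\text{so that}\qquad g(X)=MX\,\sfmx[X^TBX],
\]
and we use the strictly increasing function $\phi(s)=e^s/(e^s+n-1)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose three vectors in $\R^d$.
\begin{itemize}
\item Take $y\ne0$ with $y^TM_i=0$ for all $i\ge2$. This is possible because, by \eqref{eq:rank}, the columns of $M_2,\dots,M_h$ span at most $(h-1)d/h<d$ dimensions.
\item Take $v$ with $A_1v=0$ and $Bv\ne0$. This is possible because $\rank A_1\le d/h<\rank B$.
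\item Take $w$ with $\alpha:=y^TMw\ne0$ and $\beta:=w^TBv\ne0$. This is possible because $y^TM$ and $Bv$ are nonzero, and two hyperplanes do not cover $\R^d$.
\end{itemize}
Let $X=[v,\dots,v,\,v+w]\in\R^{d\times n}$ and $t>0$. For any $A\in\R^{d\times d}$, the first column of $t^2X^TAX$ is a constant vector plus $(0,\dots,0,t^2w^TAv)^T$, so its softmax puts weight $\phi(t^2w^TAv)$ on the token $v+w$ and the rest on copies of $v$:
\begin{equation}\label{eq:probe}
X\,\sfmx[t^2X^TAX]\,e_1=v+\phi(t^2w^TAv)\,w .
\end{equation}
Since $y^TM_i=0$ for $i\ge2$ and $A_1v=0$, this gives
\begin{equation}\label{eq:two}
\frac{y^Tf(tX)\,e_1}{t}=y^TM_1\Big(v+\frac wn\Big),
\qquad\qquad
\frac{y^Tg(tX)\,e_1}{t}=y^TMv+\alpha\,\phi(t^2\beta).
\end{equation}
The first expression has the same value at $t=1$ and $t=2$. The second does not, because $\alpha,\beta\ne0$ and $\phi$ is strictly increasing. Hence $f(X)\ne g(X)$ or $f(2X)\ne g(2X)$.
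\end{proof}

The skew-symmetric case of the original proof arises because inputs with one nonzero token see only the quadratic forms $v^TA_iv$. Identity \eqref{eq:probe} sees the bilinear forms $w^TA_iv$, so that case does not occur here.

\subsection{Approximation Error}

Theorem~\ref{thm:main} alone leaves open whether a sequence of standard layers, perhaps with growing weights, can converge to $g$. Normalizing the three vectors in the proof rules out uniform convergence on bounded sets.

\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{thm:main}, let $\mu>0$ be the smallest singular value of $M$, and let $\sigma>0$ be the $(d/h+1)$th largest singular value of $B$. For every $f\in\mathcal F$ there is an input $Z\in\R^{d\times n}$, with columns of Euclidean norm at most $4$, such that
\[
\|f(Z)-g(Z)\|_F\ \ge\ \frac{\mu}{3}\big(\phi(2\sigma)-\phi(\sigma/2)\big)\ >\ 0 .
\]
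\end{corollary}

\subsection{Increasing the Number of Heads}

With more heads, or with wider value matrices, the vector $y$ need not exist. The separation still holds, so it is caused by the query-key rank alone.

\begin{theorem}\label{thm:many}
Let $n\ge2$ and $H\ge1$. Let $M,B,M_1,A_1,\dots,M_H,A_H$ be any real $d\times d$ matrices with $M\ne0$ and $\rank A_i<\rank B$ for every $i$. Then some $X\in\R^{d\times n}$ satisfies
\[
\sum_{i=1}^HM_iX\,\sfmx[X^TA_iX]\ \ne\ MX\,\sfmx[X^TBX].
\]
\end{theorem}

For $n=3$ this statement also follows from the identifiability theorem of \citet{kim}. Our proof replaces the doubling test by one mixed derivative. The proofs of Corollary~\ref{cor:gap} and Theorem~\ref{thm:many} are in Appendix~\ref{app:proofs}.

\section{Conclusion}

The separation between standard and fixed head size attention can be witnessed on one of two proportional inputs. The rank bound on the values isolates a head, and the rank bound on the queries turns that head into a linear average. The proof needs no case analysis, and it gives an error bound that is uniform over the weights. This bound concerns the worst input, which depends on the layer being tested. We make no claim about the average error under a given data distribution.

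\appendix

\section{Notation}

\begin{center}
\begin{tabular}{|l|c|}
\hline
Embedding size, sequence length, number of heads & $d,\ n,\ h$\\ \hline
Standard and fixed head sizes & $d/h,\ d_p$\\ \hline
Query-key and output-value matrices of head $i$ of $f$ & $A_i,\ M_i$\\ \hline
Query-key and output-value matrices of $g$ & $B,\ M$\\ \hline
First standard basis vector of $\R^n$ & $e_1$\\ \hline
Weight of a token whose score exceeds each other score by $s$ & $\phi(s)$\\ \hline
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
We make specific choices in the proof of Theorem~\ref{thm:main}. Take $y$ of unit length, so that $\|M^Ty\|\ge\mu$. The kernel of $A_1$ has dimension at least $d-d/h$, so it contains a unit vector $v$ in the span of the top $d/h+1$ right singular vectors of $B$. Then $\|Bv\|\ge\sigma$.

Put $b=Bv/\|Bv\|$ and $a=\pm M^Ty/\|M^Ty\|$, with the sign chosen so that $a^Tb\ge0$. Let $w=(a+b)/2$. Then $\|w\|\le1$ and $a^Tw=b^Tw\ge1/2$, whence $|\alpha|\ge\mu/2$ and $\beta\ge\sigma/2$. Shrink $v$ so that $\beta=\sigma/2$. The columns of $X$ and $2X$ have norm at most $4$.

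Let $\varepsilon$ be the larger of the two values of $\|f(tX)-g(tX)\|_F$ for $t\in\{1,2\}$. For these $t$, the number $E(t)=y^T\big(g(tX)-f(tX)\big)e_1/t$ satisfies $|E(t)|\le\varepsilon/t$. By \eqref{eq:two},
\[
\frac{3\varepsilon}{2}\ \ge\ |E(2)-E(1)|\ =\ |\alpha|\big(\phi(4\beta)-\phi(\beta)\big)\ \ge\ \frac\mu2\big(\phi(2\sigma)-\phi(\sigma/2)\big).
\]
So $Z=X$ or $Z=2X$ satisfies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We may assume $H\ge2$, by adding a head with $M_i=A_i=0$. For each $i$, the rank hypothesis gives $v_i$ with $A_iv_i=0$ and $Bv_i\ne0$. Finitely many proper subspaces do not cover $\R^d$, so some $w$ has $Mw\ne0$ and $w^TBv_i\ne0$ for all $i$. Rescale each $v_i$ so that $w^TBv_i=1$.

Suppose that the two functions agree. For $s\in\R^H$, let $v=s_1v_1+\dots+s_Hv_H$ and $X=[v,\dots,v,\,v+w]$. Identity \eqref{eq:probe} holds for all $v$ and $w$, and with $t=1$ it gives
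\[
\sum_{i=1}^HM_iv+\sum_{i=1}^H\phi(w^TA_iv)\,M_iw\ =\ Mv+\phi(s_1+\dots+s_H)\,Mw .
\]
Apply $\partial^H/\partial s_1\cdots\partial s_H$. The terms $M_iv$ and $Mv$ vanish, since they are linear in $s$ and $H\ge2$. The $i$th term of the second sum vanishes, since $A_iv$ does not depend on $s_i$. What remains is
\[
0=\phi^{(H)}(s_1+\dots+s_H)\,Mw\qquad\text{for all }s\in\R^H .
\]
As $Mw\ne0$, the function $\phi$ is a polynomial. This is impossible, because $\phi$ is bounded and not constant.
\end{proof}

\end{document}
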